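# An Optimal Termination Bound for Index-Stratified Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tores is a core language for metatheoretic proofs. It has Mendler-style (co)recursion over indexed types that need not be positive, and types stratified by an index. Jacob-Rao, Pientka and Thibodeau showed that its programs terminate. We determine how long they can run. We treat an extension that also has primitive (co)recursion and stratification along the accessible part of any definable relation. For each fixed bound on the nesting depth of type definitions, we prove termination within $\Pi^1_2\text{-}\mathsf{CA}_0$, given our requirements on the index language. When the indices are natural numbers, the running time at each depth is therefore bounded by a provably total function of $\Pi^1_2\text{-}\mathsf{CA}_0$. For these indices the bound is optimal: the definable numerical functions are exactly the provably total ones. They are all definable with positive inductive types alone, and they form a proper subclass of those of System F.

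## 1 Introduction

A termination theorem lets us read programs as proofs. It leaves open how much can be proved or computed with them. For Gödel's T and Girard's F, that question is answered by identifying the arithmetical theory that the termination argument needs. Curzi and Das [6] did the same for simple types with positive least and greatest fixed points, where the theory is $\Pi^1_2\text{-}\mathsf{CA}_0$.

Proofs by logical relations use definitions that are not positive. The language Tores of Jacob-Rao, Pientka and Thibodeau [14] admits them in two ways. Its Mendler-style (co)recursive types may mention themselves in any position, and its stratified types are defined by recursion on an index. The main theorem of [14] states that evaluation terminates, with no bound. The model used to prove it climbs the whole analytical hierarchy (Proposition 10), so it leaves open whether Tores is as strong as System F.

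We strengthen that theorem in three respects.

- **The language is larger.** Our extension Tores⁺ adds primitive (co)recursion. It also allows a type to be stratified along any relation given by a type, at indices that the program proves accessible.
- **Evaluation is bounded.** For each $k$, termination of all programs whose type definitions are nested at most $k$ deep is provable in $\Pi^1_2\text{-}\mathsf{CA}_0$ together with the requirements on the index language. Their running time is bounded by a provably total function of that theory (Theorem 13).
- **The bound is optimal for natural number indices.** With these indices, Tores and Tores⁺ define exactly the provably total functions of $\Pi^1_2\text{-}\mathsf{CA}_0$. Under a negative translation they prove exactly its arithmetical theorems (Theorem 19).

The upper bound is the main contribution. It extends the characterization in [6] to non-positive, indexed and stratified types. We interpret (co)recursive types by inflationary and deflationary iteration, as Abel [1] does for sized types, and show that the entire interpretation is then provably $\Delta^1_2$ at each depth. The lower bound rests on a theorem of Möllerfeld [17], as it does in [6].

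## 2 Index Language

As in [14], the index language is a parameter. It supplies index types $U$, terms $M,N$, contexts $\Delta$ and substitutions $\Theta$. Index types may be dependent. We write $\vec M:(\vec u{:}\vec U)$ for a well-typed spine. A *grounding* $\theta$ of $\Delta$ is a well-typed substitution of closed terms for its variables.

**Requirement 1 (Effectiveness).** Well-formedness, typing and equality are decidable. Substitution, unification and matching are computable. Terms are kept in canonical form, so that equal closed terms are identical.

**Requirement 2 (Substitution).** Well-typed substitutions preserve the index judgments and obey the usual identity, weakening and composition laws. In particular $E[\Theta][\Theta']=E[\Theta[\Theta']]$ for index terms and types $E$.

**Requirement 3 (Unification and matching).** If unification of $M$ and $N$ in $\Delta$ fails, no grounding $\theta$ has $M[\theta]=N[\theta]$. Otherwise it returns $(\Delta'\mid\Theta)$ with $\Delta'\vdash\Theta:\Delta$. In that case, for each grounding with $M[\theta]=N[\theta]$, matching $\Theta$ against $\theta$ returns a grounding $\theta'$ of $\Delta'$ with $\Theta[\theta']=\theta$.

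**Requirement 4 (Numbers).** There is an index type $\mathsf{nat}$, with constructors $0$ and $\mathsf{suc}$, whose closed terms are the numerals.

These requirements can be expressed by one arithmetical sentence. We write $\mathsf Z$ for $\Pi^1_2\text{-}\mathsf{CA}_0$ extended by that sentence.

By *natural number indices* we mean the language whose only type is $\mathsf{nat}$, with terms built from $0$, $\mathsf{suc}$ and variables, and with first-order unification and matching. Its requirements are provable in Peano arithmetic, so here $\mathsf Z$ is just $\Pi^1_2\text{-}\mathsf{CA}_0$.

## 3 Specification of Tores⁺

### 3.1 Types and Kinds

Kinds have the form $K=\Pi\vec u{:}\vec U.\,*$. We keep types in normal form, with each head $H$ applied to a full spine, and identify them up to renaming of bound variables.

$$
\begin{aligned}
S,T,L ::={}& 1\mid T_1\times T_2\mid T_1+T_2\mid (\vec u{:}\vec U);S\to T\mid \Sigma u{:}U.\,T\mid M=N\mid H\,\vec M\\
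H ::={}& X\mid \mu X{:}K.\Lambda\vec u.\,S\mid \nu X{:}K.\Lambda\vec u.\,S\\
&\mid \mathsf{Rec}_K(0\mapsto\Lambda\vec u.\,T_0\mid \mathsf{suc}\,n,X\mapsto\Lambda\vec u.\,T_s)\mid \mathsf{Wf}_L\,X{:}K.\Lambda\vec u.\,S
\end{aligned}
$$

The function type binds $\vec u$ in $S$ and $T$. It is written $S\to T$ when $\vec u$ is empty. Heads other than variables are called *definitions*, and have the kind $K$ of their annotation.

Kinding takes place in an index context $\Delta$ and a context $\Xi$ of type variables. The body of a $\mu$, $\nu$ or $\mathsf{Wf}$ is kinded under $\vec u{:}\vec U$ and $X{:}K$, with no condition on where $X$ occurs. For $\mathsf{Rec}$ we have $K=\Pi n{:}\mathsf{nat}.\,K'$. Its first branch has kind $K'[0/n]$, and its second has kind $K'[\mathsf{suc}\,n/n]$ under $n{:}\mathsf{nat}$ and $X{:}K'$.

The substitution $T[\Lambda\vec v.S/X]$ replaces each $X\,\vec M$ by $S[\vec M/\vec v]$. We abbreviate $\Lambda\vec v.\,H\,\vec v$ to $H$, and likewise for partially applied heads.

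Only $\mathsf{Wf}$ is new. Its subscript is a type $L(\vec v,\vec u)$ over two bound copies of the index spine, in which $X$ does not occur. We read it as "$\vec v$ is smaller than $\vec u$". For $W=\mathsf{Wf}_L\,X{:}K.\Lambda\vec u.\,S$, put

$$
W{\upharpoonright}\vec M=\Lambda\vec v.\,L(\vec v,\vec M)\times W\,\vec v,\qquad
\mathsf{Acc}_L=\mu Y{:}K.\Lambda\vec u.\,(\vec v{:}\vec U);L(\vec v,\vec u)\to Y\,\vec v .
$$

The following applied definitions $A$ have a *tag* and an *unfolding*. Here $Q$ is a $\mathsf{Rec}$ head as in the grammar.

| $A$ | tag | $\mathrm{unf}(A)$ |
|---|---|---|
| $R\,\vec M$ with $R=\mu X.\Lambda\vec u.S$ | $\mu$ | $S[\vec M/\vec u][R/X]$ |
| $R\,\vec M$ with $R=\nu X.\Lambda\vec u.S$ | $\nu$ | $S[\vec M/\vec u][R/X]$ |
| $Q\,0\,\vec M$ | $0$ | $T_0[\vec M/\vec u]$ |
| $Q\,(\mathsf{suc}\,N)\,\vec M$ | $\mathsf{suc}$ | $T_s[N/n,\vec M/\vec u][Q\,N/X]$ |
| $W\,\vec M$ | $\mathsf w$ | $S[\vec M/\vec u][W{\upharpoonright}\vec M/X]$ |

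**Example 1.** Suppose the indices include simple types and lambda terms, and $\mathsf{Halt}$ describes terminating terms. Reducibility can be written

$$\mathsf{Wf}_L\,X.\Lambda a,m.\ \mathsf{Halt}\,m\times\big((b,c,n);\,(a=\mathsf{arr}\,b\,c)\times X\,b\,n\to X\,c\,(\mathsf{app}\,m\,n)\big),$$

where $L((b,n),(a,m))=\Sigma c.\,(a=\mathsf{arr}\,b\,c)+(a=\mathsf{arr}\,c\,b)$. After unfolding, each recursive occurrence carries evidence that its index is smaller. Taking for $L$ a comparison of sizes, or a lexicographic order, permits recursion that is not structural.

### 3.2 Terms and Typing Rules

We use a single judgment $\Delta;\Xi;\Gamma\vdash t:T$ and display only the additions to the contexts. All types in a derivation must be well-kinded, and all variables added to a context are fresh. The first group of rules is standard.

$$
\frac{x{:}T\in\Gamma}{\vdash x:T}\qquad
\frac{}{\vdash\langle\rangle:1}\qquad
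\frac{\vdash t:T}{\vdash (t{:}T):T}\qquad
\frac{\vdash t_1:T_1\quad\vdash t_2:T_2}{\vdash\langle t_1,t_2\rangle:T_1\times T_2}\qquad
\frac{\vdash t:T_i}{\vdash\mathtt{in}_i\,t:T_1+T_2}
$$

$$
\frac{\vdash s:T_1\times T_2\quad x_1{:}T_1,x_2{:}T_2\vdash t:T}{\vdash\mathtt{split}\ s\ \mathtt{as}\ \langle x_1,x_2\rangle\ \mathtt{in}\ t:T}\qquad
\frac{\vdash s:T_1+T_2\quad x_i{:}T_i\vdash t_i:T\ \ (i=1,2)}{\vdash\mathtt{case}\ s\ \mathtt{of}\ (\mathtt{in}_i\,x_i\mapsto t_i)_i:T}
$$

$$
\frac{\vec u{:}\vec U;\,x{:}S\vdash t:T}{\vdash\lambda\vec u,x.\,t:(\vec u{:}\vec U);S\to T}\qquad
\frac{\vdash t:(\vec u{:}\vec U);S\to T\quad\vdash\vec M:(\vec u{:}\vec U)\quad\vdash s:S[\vec M/\vec u]}{\vdash t\,\vec M\,s:T[\vec M/\vec u]}
$$

$$
\frac{\vdash M:U\quad\vdash t:T[M/u]}{\vdash\mathtt{pack}(M,t):\Sigma u{:}U.T}\qquad
\frac{\vdash s:\Sigma u{:}U.S\quad u{:}U;\,x{:}S\vdash t:T}{\vdash\mathtt{unpack}\ s\ \mathtt{as}\ (u,x)\ \mathtt{in}\ t:T}
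$$

Equality and induction on indices are typed as follows.

$$
\frac{\Delta\vdash M=N}{\vdash\mathtt{refl}:M=N}\qquad
\frac{\vdash s:M=N\quad M,N\text{ do not unify}}{\vdash\mathtt{eq\_abort}\ s:T}\qquad
\frac{\vdash t_0:T[0/u]\quad u{:}\mathsf{nat};\,f{:}T\vdash t_s:T[\mathsf{suc}\,u/u]}{\vdash\mathtt{ind}\ t_0\,(u,f.\,t_s):(u{:}\mathsf{nat});1\to T}
$$

$$
\frac{\vdash s:M=N\quad M,N\text{ unify with result }(\Delta'\mid\Theta)\quad\Delta';\Xi[\Theta];\Gamma[\Theta]\vdash t:T[\Theta]}{\vdash\mathtt{eq}\ s\ \mathtt{with}\ (\Delta'.\Theta\mapsto t):T}
$$

The last premise shows its contexts in full. In the rules for folding and unfolding, $A$ has tag $l$.

$$
\frac{\vdash t:\mathrm{unf}(A)\quad l\in\{\mu,0,\mathsf{suc}\}}{\vdash\mathtt{in}_l\,t:A}\qquad
\frac{\vdash a:\mathsf{Acc}_L\,\vec M\quad\vdash t:\mathrm{unf}(W\vec M)}{\vdash\mathtt{in}_{\mathsf w}(a,t):W\,\vec M}\qquad
\frac{\vdash t:A\quad l\in\{\nu,0,\mathsf{suc},\mathsf w\}}{\vdash\mathtt{out}_l\,t:\mathrm{unf}(A)}
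$$

Finally, let $R=\mu X{:}K.\Lambda\vec u.S$ in the first rule below and $R=\nu X{:}K.\Lambda\vec u.S$ in the second. In both, $X$ is not free in $\Gamma$ or $T$.

$$
\frac{X{:}K;\ \ f:(\vec u{:}\vec U);X\vec u\to T,\ \ j:(\vec u{:}\vec U);X\vec u\to R\,\vec u\ \vdash\ t:(\vec u{:}\vec U);S\to T}{\vdash\mathtt{rec}\,f\,j.\,t:(\vec u{:}\vec U);R\,\vec u\to T}
$$

$$
\frac{X{:}K;\ \ f:(\vec u{:}\vec U);T\to X\vec u,\ \ j:(\vec u{:}\vec U);R\,\vec u\to X\vec u\ \vdash\ t:(\vec u{:}\vec U);T\to S}{\vdash\mathtt{corec}\,f\,j.\,t:(\vec u{:}\vec U);T\to R\,\vec u}
$$

The *cast* $j$ is Mendler's device for primitive (co)recursion [16]. It may be omitted, together with its hypothesis.

**Example 2.** On $\mu X.\,1+X$, the cast gives a predecessor that runs in constant time:
$$\mathtt{rec}\,f\,j.\,\lambda z.\,\mathtt{case}\ z\ \mathtt{of}\ \mathtt{in}_1\,y\mapsto\mathtt{in}_\mu(\mathtt{in}_1\,y)\mid\mathtt{in}_2\,y\mapsto j\,y .$$

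Tores is the fragment without $\mathsf{Wf}$ and casts. Every derivation in the bidirectional system of [14] is a derivation here. Conversely, a derivation in this fragment becomes bidirectional once the principal argument of each elimination is annotated with its type.

The *positive fragment* of Tores also omits $\nu$ and $\mathsf{Rec}$. It requires each occurrence of a $\mu$-bound variable to lie to the left of an even number of arrows in its body.

### 3.3 Operational Semantics

Values are built from $\langle\rangle$, $\mathtt{refl}$ and closures by pairing, the tags $\mathtt{in}_i$ and $\mathtt{in}_l$, and $\mathtt{pack}(M,-)$ with $M$ closed. A closure is either $g[\theta;\sigma]$ or a suspended corecursive call $c\langle\vec N,v\rangle$. Here $g$ is a $\lambda$, $\mathtt{rec}$, $\mathtt{corec}$ or $\mathtt{ind}$ term, and $\sigma$ assigns values to term variables. We write $\Omega$ for the set of all values, typed or not.

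Evaluation $t[\theta;\sigma]\Downarrow v$ is call-by-value.

- A variable is looked up in $\sigma$, an annotation is dropped, and $g$ evaluates to $g[\theta;\sigma]$.
- The other introduction forms evaluate their subterms and apply $\theta$ to their indices. The term $\mathtt{in}_{\mathsf w}(a,t)$ discards $a$, and yields $\mathtt{in}_{\mathsf w}\,v$ when $t$ yields $v$.
- The forms $\mathtt{split}$, $\mathtt{case}$ and $\mathtt{unpack}$ evaluate the scrutinee, bind its components and continue with the appropriate body.
- For $l\ne\nu$, $\mathtt{out}_l\,t$ yields $v$ when $t$ yields $\mathtt{in}_l\,v$.
- The term $\mathtt{eq}\ s\ \mathtt{with}\ (\Delta'.\Theta\mapsto t)$ evaluates $s$ to $\mathtt{refl}$, matches $\Theta$ against $\theta$ to get $\theta'$, and evaluates $t[\theta';\sigma]$. There is no rule for $\mathtt{eq\_abort}$.
- The term $t\,\vec M\,s$ yields $w$ when $t$ yields $c$, $s$ yields $v$, and $c\cdot\vec M[\theta]\,v\Downarrow w$.
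- The term $\mathtt{out}_\nu\,t$ yields $w$ when $t$ yields $c$ and $c\cdot\mathtt{out}\Downarrow w$.

The two auxiliary judgments are given below. We write $\iota$ for the identity closure $(\lambda\vec u,x.\,x)[\cdot;\cdot]$ with $\vec u$ as long as $\vec N$, and $\sigma_c$ for $\sigma,c/f,\iota/j$.

| $c=g[\theta;\sigma]$ with $g=$ | conclusion | premises |
|---|---|---|
| $\lambda\vec u,x.\,t$ | $c\cdot\vec N\,v\Downarrow w$ | $t[\theta,\vec N/\vec u;\sigma,v/x]\Downarrow w$ |
| $\mathtt{rec}\,f\,j.\,t$ | $c\cdot\vec N\,(\mathtt{in}_\mu v)\Downarrow w$ | $t[\theta;\sigma_c]\Downarrow c'$ and $c'\cdot\vec N\,v\Downarrow w$ |
| $\mathtt{corec}\,f\,j.\,t$ | $c\cdot\vec N\,v\Downarrow c\langle\vec N,v\rangle$ | none |
| $\mathtt{corec}\,f\,j.\,t$ | $c\langle\vec N,v\rangle\cdot\mathtt{out}\Downarrow w$ | $t[\theta;\sigma_c]\Downarrow c'$ and $c'\cdot\vec N\,v\Downarrow w$ |
| $\mathtt{ind}\ t_0\,(u,f.\,t_s)$ | $c\cdot0\,\langle\rangle\Downarrow w$ | $t_0[\theta;\sigma]\Downarrow w$ |
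| $\mathtt{ind}\ t_0\,(u,f.\,t_s)$ | $c\cdot(\mathsf{suc}\,N)\,\langle\rangle\Downarrow w$ | $c\cdot N\,\langle\rangle\Downarrow v$ and $t_s[\theta,N/u;\sigma,v/f]\Downarrow w$ |

These rules are deterministic. On Tores they are the rules of [14].

**Definition 3 (Rank, size and cost).** The *rank* of a type is the nesting depth of its definitions, where $L$ counts as lying inside $\mathsf{Wf}_L$. The rank of a derivation is the largest rank of a type in it.

A *program* is a term with a derivation in empty contexts. Its *size* is the length of that derivation over a fixed finite alphabet, with index and kinding judgments treated as side conditions. Its *cost* is the number of rule instances in its evaluation.

A program $p:(n{:}\mathsf{nat});1\to\Sigma m{:}\mathsf{nat}.\,1$ *defines* $g:\mathbb N\to\mathbb N$ if $p\,n\,\langle\rangle$ evaluates to $\mathtt{pack}(g(n),\langle\rangle)$ for every numeral $n$.

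A function is *provably total* in a theory if its graph has a $\Sigma^0_1$ definition $\gamma$ for which the theory proves $\forall x\,\exists y\,\gamma(x,y)$.

## 4 Termination Proof

We use a logical predicate, and must construct it within $\mathsf Z$. Syntax and values are coded by numbers, so sets of values are sets of numbers. Proofs for this section and the next are in the appendix.

### 4.1 Operators and Fixed Points

The theory $\Pi^1_2\text{-}\mathsf{CA}_0$ has comprehension, and hence induction, for $\Pi^1_2$ and $\Sigma^1_2$ formulas with parameters. It also proves $\Sigma^1_2$ choice [19, Theorem VII.6.9]. Therefore $\Sigma^1_2$ formulas are provably closed under number quantifiers.

**Definition 4 (Operator).** An *operator* is a $\Sigma^1_2$ formula $F(\vec p,Y)$, with number and set variables $\vec p$, such that $\mathsf Z\vdash\forall\vec p\,\exists!Y\,F(\vec p,Y)$. We write $F(\vec p)$ for this $Y$, and often suppress parameters.

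**Lemma 5 (Closure of operators).** Arithmetical set definitions are operators. Operators are closed under composition and definition by arithmetical cases. If $F(i,\vec p)$ is an operator, so is its join $\{(i,x)\mid x\in F(i,\vec p)\}$.

The next lemma supplies the closure and (co)induction principles that the Mendler rules need. The set $\mathrm{ifp}\,F$ is reached by iterating $\mathcal X\mapsto\mathcal X\cup F(\mathcal X)$ transfinitely from the empty set. No monotonicity is assumed.

**Lemma 6 (Inflationary and deflationary fixed points).** For every operator $F(\mathcal X,\vec p)$ there are operators $\mathrm{ifp}\,F$, in $\vec p$, and $\mathrm{dfp}_E\,F$, in $\vec p$ and a set $E$, for which $\mathsf Z$ proves the following. Write $\mathcal A=\mathrm{ifp}\,F$ and $\mathcal B=\mathrm{dfp}_E\,F$, and let $P$ be any set.

1. $F(\mathcal A)\subseteq\mathcal A$.
2. If $F(\mathcal X)\subseteq P$ whenever $\mathcal X\subseteq\mathcal A\cap P$, then $\mathcal A\subseteq P$.
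3. $\mathcal B\subseteq E\cap F(\mathcal B)$.
4. If $P\subseteq E$, and $P\subseteq F(\mathcal X)$ whenever $\mathcal B\cup P\subseteq\mathcal X\subseteq E$, then $P\subseteq\mathcal B$.
5. $\mathcal A$ and $\mathcal B$ depend on $F$ and $\vec p$ only through the function $\mathcal X\mapsto F(\mathcal X,\vec p)$.

For stratified types we need recursion along an arbitrary relation $\prec$. Call a set *progressive* if it contains $m$ whenever it contains every $n\prec m$. For a set of pairs $Y$, let $Y_m=\{x\mid(m,x)\in Y\}$ and $Y{\upharpoonright}m=\{(n,x)\in Y\mid n\prec m\}$.

**Lemma 7 (Recursion on the accessible part).** Let $G(m,\mathcal X,\vec p)$ be an operator. Then $\mathsf Z$ proves that every relation $\prec$ has a least progressive set $D$, and that there is a unique set of pairs $Y$ with

$$Y_m=G(m,Y{\upharpoonright}m,\vec p)\ \text{ for }m\in D,\qquad Y_m=\emptyset\ \text{ for }m\notin D.$$

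Both $D$ and $Y$ are given by operators in $\prec$ and $\vec p$.

### 4.2 Interpretation of Types

A well-kinded type is *ground* if it has no free index variables. It may have free type variables. A *family* $\mathcal X$ is a set of pairs $(\vec M,v)$ of a closed spine and a value, and $\mathcal X(\vec M)$ is its section at $\vec M$. An environment $\eta$ is a single set that codes a family for every type variable.

We interpret each ground type $T$ by a set $[\![T]\!]\eta\subseteq\Omega$. Let $[\![\vec U]\!]$ be the set of closed spines of type $(\vec u{:}\vec U)$. Abstractions, and hence heads, are interpreted by

$$[\![\Lambda\vec u.S]\!]\eta=\{(\vec M,v)\mid\vec M\in[\![\vec U]\!],\ v\in[\![S[\vec M/\vec u]]\!]\eta\}.$$

For families $\mathcal A,\mathcal B$ and a set of values $\mathcal V$, with $c$ ranging over closures, put

$$
\begin{aligned}
\mathcal A\Rightarrow\mathcal B&=\{c\mid\forall(\vec M,v)\in\mathcal A\ \exists w\in\mathcal B(\vec M).\ c\cdot\vec M\,v\Downarrow w\},\\
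\mathtt{in}_l\,\mathcal V&=\{\mathtt{in}_l\,v\mid v\in\mathcal V\},\qquad
\mathtt{out}\,\mathcal V=\{c\mid\exists w\in\mathcal V.\ c\cdot\mathtt{out}\Downarrow w\}.
\end{aligned}
$$

The last two operations act on families section by section.

**Definition 8 (Interpretation of types).** The interpretation is to satisfy the following equations.

$$
\begin{aligned}
[\![1]\!]\eta&=\{\langle\rangle\}\\
[\![T_1\times T_2]\!]\eta&=\{\langle v_1,v_2\rangle\mid v_i\in[\![T_i]\!]\eta\}\\
[\![T_1+T_2]\!]\eta&=\mathtt{in}_1[\![T_1]\!]\eta\cup\mathtt{in}_2[\![T_2]\!]\eta\\
[\![(\vec u{:}\vec U);S\to T]\!]\eta&=[\![\Lambda\vec u.S]\!]\eta\Rightarrow[\![\Lambda\vec u.T]\!]\eta\\
[\![\Sigma u{:}U.T]\!]\eta&=\{\mathtt{pack}(M,v)\mid(M,v)\in[\![\Lambda u.T]\!]\eta\}\\
[\![M=N]\!]\eta&=\{\mathtt{refl}\mid M\text{ and }N\text{ are identical}\}\\
[\![X\,\vec M]\!]\eta&=\eta(X)(\vec M)\\
[\![\mu X.\Lambda\vec u.S]\!]\eta&=\mathrm{ifp}\big(\mathcal X\mapsto\mathtt{in}_\mu[\![\Lambda\vec u.S]\!](\eta,\mathcal X/X)\big)\\
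[\![\nu X.\Lambda\vec u.S]\!]\eta&=\mathrm{dfp}_{[\![\vec U]\!]\times\Omega}\big(\mathcal X\mapsto\mathtt{out}\,[\![\Lambda\vec u.S]\!](\eta,\mathcal X/X)\big)\\
[\![Q\,0]\!]\eta&=\mathtt{in}_0[\![\Lambda\vec u.T_0]\!]\eta\\
[\![Q\,(\mathsf{suc}\,N)]\!]\eta&=\mathtt{in}_{\mathsf{suc}}[\![\Lambda\vec u.T_s[N/n]]\!](\eta,[\![Q\,N]\!]\eta/X)
\end{aligned}
$$

For $W=\mathsf{Wf}_L\,X.\Lambda\vec u.S$, let $\vec N\prec\vec M$ mean that both spines lie in $[\![\vec U]\!]$ and $[\![L(\vec N,\vec M)]\!]\eta\neq\emptyset$. Let $D$ be the least progressive set of $\prec$. Then $[\![W\vec M]\!]\eta=\emptyset$ for $\vec M\notin D$. For $\vec M\in D$,

$$[\![W\vec M]\!]\eta=\mathtt{in}_{\mathsf w}[\![S[\vec M/\vec u]]\!](\eta,\mathcal G/X),$$

where $\mathcal G=\{(\vec N,\langle e,v\rangle)\mid\vec N\prec\vec M,\ e\in[\![L(\vec N,\vec M)]\!]\eta,\ v\in[\![W\vec N]\!]\eta\}$.

The fixed point in the $\mu$ equation lies within $[\![\vec U]\!]\times\Omega$, by Lemma 6(2).

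**Lemma 9 (The interpretation is an operator).** For each $k$ there is an operator $(T,\eta)\mapsto[\![T]\!]\eta$ for which $\mathsf Z$ proves the equations of Definition 8, for all $\eta$ and all ground types of rank at most $k$.

The change of model is needed for this lemma. In [14], a recursive type denotes the least $\mathcal C$ such that $F(\mathcal X)\subseteq\mathcal C$ for *every* $\mathcal X\subseteq\mathcal C$. That definition can simulate a second-order quantifier.

**Proposition 10 (Complexity of the two interpretations).** Take natural number indices. Every set $B\subseteq\mathbb N$ definable in second-order arithmetic has the form $\{n\mid T[n/u]\text{ has a nonempty interpretation}\}$ in the model of [14], for a Tores type $T$ whose only free variable is $u$. Under Definition 8, every set of this form is $\Delta^1_2$.

### 4.3 Proof

Fix $k$. The next two lemmas are provable in $\mathsf Z$, for types that are all ground and of rank at most $k$.

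**Lemma 11 (Type substitution).**

1. $[\![T]\!]\eta$ depends only on the values of $\eta$ at the free variables of $T$.
2. If $\Lambda\vec v.S$ has the kind of $X$, then $[\![T[\Lambda\vec v.S/X]]\!]\eta=[\![T]\!](\eta,[\![\Lambda\vec v.S]\!]\eta/X)$.

**Lemma 12 (Folding and unfolding).** Let $A$ have tag $l$, and let $\mathcal V=[\![\mathrm{unf}(A)]\!]\eta$.

1. If $l=\mu$, then $\mathtt{in}_\mu\mathcal V\subseteq[\![A]\!]\eta$.
2. If $l=\nu$, then $[\![A]\!]\eta\subseteq\mathtt{out}\,\mathcal V$.
3. If $l\in\{0,\mathsf{suc}\}$, then $[\![A]\!]\eta=\mathtt{in}_l\mathcal V$.
4. If $A=W\vec M$, then $[\![A]\!]\eta\subseteq\mathtt{in}_{\mathsf w}\mathcal V$, with equality when $[\![\mathsf{Acc}_L\,\vec M]\!]\eta\ne\emptyset$.

We can now state the main theorem.

**Theorem 13 (Bounded termination).** Let the index language satisfy Requirements 1–4, and fix $k$.

1. $\mathsf Z$ proves the following. Suppose $\Delta;\Xi;\Gamma\vdash t:T$ has a Tores⁺ derivation of rank at most $k$. Let $\theta$ be a grounding of $\Delta$, let $\eta$ be any environment, and let $\sigma(x)\in[\![S[\theta]]\!]\eta$ for each $x{:}S$ in $\Gamma$. Then $t[\theta;\sigma]\Downarrow v$ for some $v\in[\![T[\theta]]\!]\eta$.
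2. There is a function $B_k$, provably total in $\mathsf Z$, such that every program of rank at most $k$ and size at most $n$ terminates with cost at most $B_k(n)$.

Since $\mathsf Z$ is sound and every derivation has a rank, all Tores⁺ programs terminate. Restricted to Tores, the statement proved in part 1 is the termination theorem of [14], with Definition 8 as the logical predicate.

## 5 Optimality Proof

Throughout this section we use natural number indices, so $\mathsf Z=\Pi^1_2\text{-}\mathsf{CA}_0$.

### 5.1 Arithmetic with Fixed Points

The theory $\mu\mathsf{PA}$ [6, 7] extends the language of arithmetic by atoms $t\in X$ and $t\in\mu Xx.\varphi$. Here $\varphi$ is positive in $X$, and may contain further fixed points and free variables. Its axioms are those of Peano arithmetic, with induction for all formulas, and the schemes

$$
\forall x\,(\varphi[\mu Xx.\varphi/X]\to x\in\mu Xx.\varphi),\qquad
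\forall x\,(\varphi[\lambda x.\psi/X]\to\psi)\to\forall x\,(x\in\mu Xx.\varphi\to\psi).
$$

The logic is classical. We take $\neg,\wedge,\exists$ as primitive, and greatest fixed points are defined by duality.

**Theorem 14 (Möllerfeld [17], in the formulation of [6, 7]).** Every arithmetical sentence provable in $\Pi^1_2\text{-}\mathsf{CA}_0$ is provable in $\mu\mathsf{PA}$.

Our index terms contain no addition or multiplication. We therefore present $\mu\mathsf{PA}$ with relation symbols for them, governed by

$$
\begin{aligned}
\mathrm{add}(x,0,z)&\leftrightarrow z=x, & \mathrm{add}(x,\mathsf{suc}\,y,z)&\leftrightarrow\exists w\,(\mathrm{add}(x,y,w)\wedge z=\mathsf{suc}\,w),\\
\mathrm{mul}(x,0,z)&\leftrightarrow z=0, & \mathrm{mul}(x,\mathsf{suc}\,y,z)&\leftrightarrow\exists w\,(\mathrm{mul}(x,y,w)\wedge\mathrm{add}(w,x,z)).
\end{aligned}
$$

Induction proves both relations total and functional. The usual elimination of defined symbols preserves positivity, so Theorem 14 holds for this presentation.

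### 5.2 Interpretation of Formulas

The two relations correspond to the types

$$
\begin{aligned}
\mathsf{Add}&=\mu X.\Lambda x,y,z.\ (y=0)\times(z=x)\ +\ \Sigma y'.\Sigma w.\,(y=\mathsf{suc}\,y')\times X\,x\,y'\,w\times(z=\mathsf{suc}\,w),\\
\mathsf{Mul}&=\mu X.\Lambda x,y,z.\ (y=0)\times(z=0)\ +\ \Sigma y'.\Sigma w.\,(y=\mathsf{suc}\,y')\times X\,x\,y'\,w\times\mathsf{Add}\,w\,x\,z.
\end{aligned}
$$

Call a formula *existential* if it is built from $=$, $\mathrm{add}$ and $\mathrm{mul}$ by $\wedge$ and $\exists$. For such a formula $\gamma$, let $\gamma^\circ$ be the type built in the same way from $=$, $\mathsf{Add}$ and $\mathsf{Mul}$ by $\times$ and $\Sigma$.

General formulas receive a negative translation. Fix an *answer type* $C$ in the positive fragment, with no free type variables, and write $\neg T$ for $T\to C$. A *valuation* $\rho$ assigns to each set variable an abstraction $\Lambda x.\,T$, where $T$ is in the positive fragment and is a product of one or more negations.

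**Definition 15 (Translation of formulas).** With $\alpha$ ranging over arithmetical atoms,

$$
\begin{aligned}
\alpha^\rho&=\neg\neg\alpha^\circ, & (t\in X)^\rho&=\rho(X)\,t, & (\neg\varphi)^\rho&=\neg\varphi^\rho,\\
(\varphi\wedge\psi)^\rho&=\varphi^\rho\times\psi^\rho, & (\exists x\,\varphi)^\rho&=\neg\neg\Sigma x{:}\mathsf{nat}.\,\varphi^\rho,
\end{aligned}
$$

$$(t\in\mu Xx.\varphi)^\rho=\neg\neg\big((\mu X.\Lambda x.\,\varphi^{\rho[X\mapsto\Lambda x.\neg\neg Xx]})\ t\big).$$

For arithmetical $\varphi$ the valuation is irrelevant. We then write $\varphi^\bot$ for the translation with answer type $0=\mathsf{suc}\,0$.

### 5.3 Proof

All terms in the next two lemmas belong to the positive fragment.

**Lemma 16 (Monotonicity).** In some context, suppose we have a term of type $(x{:}\mathsf{nat});\rho(X)\,x\to\rho'(X)\,x$ for each $X$ with a positive free occurrence in $\varphi$. Suppose we have a term of the converse type for each $X$ with a negative free occurrence. Then there is a term of type $\varphi^\rho\to\varphi^{\rho'}$.

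**Lemma 17 (Proofs yield terms).** If $\mu\mathsf{PA}$ proves a sentence $\varphi$, then for every answer type $C$ there is a term of type $\varphi^\rho$ whose context declares only the free index variables of $C$.

**Lemma 18 (Nonemptiness is truth).** For each existential $\gamma(\vec x)$, $\mathsf Z$ proves that $[\![\gamma^\circ[\vec n/\vec x]]\!]\ne\emptyset$ holds exactly when $\gamma(\vec n)$ does. The same is true of $\varphi^\bot$ for each arithmetical $\varphi(\vec x)$.

**Theorem 19 (Optimality).** With natural number indices, the following hold.

1. A function $\mathbb N\to\mathbb N$ is definable in Tores⁺ if and only if it is provably total in $\Pi^1_2\text{-}\mathsf{CA}_0$. It is then definable in the positive fragment of Tores.
2. For each such function $g$ there is a $k$ with the following property. For all large $m$, some program of the positive fragment has rank at most $k$, size at most $m$ and cost at least $g(m)$.
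3. For an arithmetical sentence $\varphi$, there is a Tores⁺ program of type $\varphi^\bot$ if and only if $\Pi^1_2\text{-}\mathsf{CA}_0\vdash\varphi$. There is then such a program in the positive fragment.

**Corollary 20.** With natural number indices, the following hold.

1. Tores and Tores⁺ define the same functions $\mathbb N\to\mathbb N$ as the positive, simply typed calculus $\mu\mathsf{LJ}$, and strictly fewer than System F.
2. $\Pi^1_2\text{-}\mathsf{CA}_0$ does not prove termination for all ranks at once, even for the positive fragment.
3. For every $k$, some function definable in the positive fragment has no Tores⁺ definition of rank at most $k$.

By part 2, the quantifier over $k$ in Theorem 13 cannot be moved inside the theory.

## 6 Related Work

The closest quantitative result is that of Curzi and Das [6]: $\mu\mathsf{LJ}$ and its circular variant represent exactly the provably total functions of $\Pi^1_2\text{-}\mathsf{CA}_0$. We follow their plan of formalizing a computability model for the upper bound and using Möllerfeld's theorem for the lower bound. Their model rests on the Knaster–Tarski theorem and so requires positivity. Our lower bound is an indexed version of theirs. Negative translations for fixed point arithmetic go back to Tupailo [21], and the choice of answer type is Friedman's device [9].

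Mendler [16] introduced the recursion scheme, including the cast. Its use at non-positive types has commonly been justified in impredicative calculi, as by Abel and Matthes [2] and by Firsov, Blair and Stump [8]. Abel and Matthes embed non-positive primitive recursion into a system with positive recursive types. That target is polymorphic and contains System F. Theorem 19 shows that, for numerical functions, non-positive types can be removed without adding polymorphism.

Inflationary and deflationary iteration as a semantics of (co)inductive types is due to Abel [1], building on work of Sprenger and Dam. He observes that it needs no monotonicity. That $\Delta^1_2$ operators generate $\Delta^1_2$ sets is a classical fact about non-monotone inductive definitions; see [5, 13]. Lemma 6 is a uniform version of it with the required axioms made explicit. In finite and infinite model theory, the equal expressiveness of inflationary and least fixed points is due to Gurevich and Shelah and to Kreutzer; see [15]. Corollary 20(1) is an analogue for programs.

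Stratification by general well-founded measures has been studied in proof theory by Tiu [20] and by Baelde and Nadathur [3]. Guermond [12] extends Tiu's logic with generic quantification and inductive definitions. These works establish consistency or normalization, with the measure justified outside the logic. Our rule for $\mathsf{Wf}$ instead asks for an accessibility proof inside the language, in the manner of Nordström [18] and of Bove and Capretta [4]. We do not claim an embedding of those logics into Tores⁺.

## 7 Conclusion and Future Work

We have extended the termination theorem for Tores to a larger language and given it a bound, which is optimal for natural number indices. With those indices, non-positive and stratified types add no numerical functions to the positive fragment. Under the negative translation they add no arithmetical theorems either.

Several questions remain. Our passage to the positive fragment goes through arithmetic, and says nothing about the efficiency of the resulting program. A direct translation would be useful. We have not identified the exact strength of each individual rank. Finally, like [14], we treat evaluation only, and strong normalization of open terms is not addressed.

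## A Appendix

### A.1 Operators and Fixed Points

We reason in $\mathsf Z$.

**Proof of Lemma 5.** Arithmetical definitions and cases are immediate. Composition adds one existential set quantifier. The join exists by $\Sigma^1_2$ comprehension. A set of pairs $J$ is the join exactly when $\forall i\,\exists Y\,(F(i,\vec p,Y)\wedge Y=J_i)$. This is $\Sigma^1_2$ by choice. ∎

**Proof of Lemma 6.** Consider a total preorder $\le$ on a set $A\subseteq\mathbb N$ in which every nonempty subset of $A$ has a minimal element. Write $A_{<a}$ and $A_{\le a}$ for the strict and non-strict segments below $a$. Call $\le$ a *run* if

$$A_{\le a}=A_{<a}\cup F(A_{<a})\quad\text{for all }a\in A.$$

In a run, $a\in F(A_{<a})$ for every $a\in A$. Call a run *complete* if also $F(A)\subseteq A$. Both notions are $\Sigma^1_2$. Indeed, the condition on minimal elements is $\Pi^1_1$, and the displayed condition is a number quantifier followed by a $\Sigma^1_2$ formula.

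*Of two runs, one is an initial segment of the other.* Let $\le$ and $\le'$ have fields $A$ and $A'$. Let $I$ be the set of $a\in A\cap A'$ such that $A_{\le a}=A'_{\le a}$ and the two orders agree on this set. The set $I$ is arithmetical in the runs. It is downward closed in both, and the orders agree on it.

Suppose $I$ is a proper subset of both fields. Choose $a$ minimal in $A\setminus I$ and $a'$ minimal in $A'\setminus I$. Then $A_{<a}=I=A'_{<a'}$, so $A_{\le a}=I\cup F(I)=A'_{\le a'}$. Both orders place $F(I)\setminus I$ on a single level directly above $I$. Hence $a\in I$, a contradiction.

*A complete run exists.* The union of all runs is a set, by $\Sigma^1_2$ comprehension. By comparability it is a total preorder that has every run as an initial segment. A nonempty subset of its field meets some run, and a minimal element within that run is minimal in the union. So the union is a run, with field $A$, say. If $F(A)\setminus A$ were nonempty, adding it as a new top level would give a run not contained in the union. So this run is complete.

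*It is unique.* Suppose a complete run with field $A$ were a proper initial segment of another run. A minimal element of the remainder would lie in $F(A)\subseteq A$, which is impossible.

Define $\mathrm{ifp}\,F$ to be the field $\mathcal A$ of the complete run. This is an operator, and (1) holds by completeness. For (2), suppose $a$ is minimal in $\mathcal A\setminus P$. Then $\mathcal A_{<a}\subseteq\mathcal A\cap P$, so $a\in F(\mathcal A_{<a})\subseteq P$, a contradiction.

Now put $F'(\mathcal X)=E\setminus F(E\setminus\mathcal X)$, $\mathcal A'=\mathrm{ifp}\,F'$ and $\mathcal B=\mathrm{dfp}_E\,F=E\setminus\mathcal A'$. Then (3) follows from $F'(\mathcal A')\subseteq\mathcal A'$. For (4), let $\mathcal X\subseteq\mathcal A'\setminus P$. Then $\mathcal B\cup P\subseteq E\setminus\mathcal X$, so $P\subseteq F(E\setminus\mathcal X)$. Thus $F'(\mathcal X)$ is disjoint from $P$. By (2), applied to the complement of $P$, so is $\mathcal A'$. Hence $P\subseteq\mathcal B$.

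Finally, (5) holds because the definition of a complete run mentions only the values of $F$. ∎

**Proof of Lemma 7.** Let a set $\mathcal X$ code $D^{\mathcal X}=\{m\mid(0,m)\in\mathcal X\}$ and $Y^{\mathcal X}=\{(m,x)\mid(1,(m,x))\in\mathcal X\}$. Say that $m$ is *ready* for $\mathcal X$ if $m\notin D^{\mathcal X}$ and every $n\prec m$ lies in $D^{\mathcal X}$. Let $F(\mathcal X)$ consist of the elements $(0,m)$ and $(1,(m,x))$, where $m$ is ready for $\mathcal X$ and $x\in G(m,Y^{\mathcal X}{\upharpoonright}m)$. This is an operator by Lemma 5. Put $\mathcal A=\mathrm{ifp}\,F$, $D=D^{\mathcal A}$ and $Y=Y^{\mathcal A}$.

Since $F(\mathcal A)\subseteq\mathcal A$, nothing is ready for $\mathcal A$. So $D$ is progressive. If $D'$ is progressive, apply Lemma 6(2) to the complement of $\{(0,m)\mid m\notin D'\}$. This gives $D\subseteq D'$.

Consider the stages $\mathcal A_{<a}$ of the complete run. If $m$ is ready for one stage, then $(0,m)$ belongs to every later stage. So $m$ is ready for exactly one stage if $m\in D$, and for none otherwise. In the second case $Y_m=\emptyset$. In the first, $Y_m=G(m,Y^{\mathcal X}{\upharpoonright}m)$, where $\mathcal X$ is that stage. Each $n\prec m$ was ready for an earlier stage $\mathcal X'$, and $F(\mathcal X')\subseteq\mathcal X$. Hence $Y^{\mathcal X}{\upharpoonright}m=Y{\upharpoonright}m$, and the recursion equation holds.

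If $Y'$ is another solution, then $\{m\mid Y_m=Y'_m\}$ is progressive. It therefore contains $D$, and so $Y=Y'$. ∎

### A.2 Interpretation of Types

**Proof of Lemma 9.** We construct operators $V_k$ by induction on $k$, outside $\mathsf Z$. For $k=0$ there are no definitions, and only the last step below is needed. On types of rank less than $k$, we let $V_k$ agree with $V_{k-1}$.

Next consider a ground applied definition of rank exactly $k$, treating its code as a number parameter. The ground instances of its bodies, and of $L$ if present, have smaller rank. So $V_{k-1}$ interprets them under every environment.

- For $\mu$ and $\nu$, the map in Definition 8 is an operator by Lemma 5. Apply Lemma 6.
- For $\mathsf{Rec}$, apply Lemma 7 to the relation $N\prec\mathsf{suc}\,N$. Every numeral lies in $D$, by induction.
- For $\mathsf{Wf}$, the relation $\prec$ is given by an operator, by Lemma 5. The family $\mathcal G$ uses the interpretation of $W$ only at predecessors of $\vec M$. Apply Lemma 7.

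Definition by cases combines these into one operator.

It remains to treat the other ground types of rank $k$. The *components* of a product or sum are its two arguments. The components of a function or $\Sigma$ type are the ground instances of its constituent types. The types already treated, and the types $1$, $M=N$ and $X\vec M$, have no components. The component relation is arithmetical and lowers the number of type constructors. By induction on that number, every ground type of rank at most $k$ lies in its least progressive set.

Each remaining equation of Definition 8 is arithmetical in $\eta$ and the interpretations of the components. Lemma 7 therefore yields $V_k$. Since $V_k$ agrees with $V_{k-1}$ below rank $k$, all the equations hold with $V_k$ on both sides. ∎

**Proof of Proposition 10.** The second claim follows from Lemma 9, since the value of an operator has both a $\Sigma^1_2$ and a $\Pi^1_2$ description.

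For the first claim, work in the model of [14]. There a recursive type denotes the least fixed point $\mathcal C$ of the monotone map $\mathcal C\mapsto\bigcup_{\mathcal X\subseteq\mathcal C}F(\mathcal X)$. We assign to each second-order formula $\varphi$ a type $\varphi^\#$ that is nonempty exactly when $\varphi$ holds. A set variable $X$ becomes a type variable with two indices, and a family $\mathcal X$ represents the set $\{n\mid\mathcal X(0,n)\ne\emptyset\}$.

Arithmetical atoms, $\wedge$ and $\exists x$ are translated as in $(-)^\circ$. The argument for $\mathsf{Add}$ and $\mathsf{Mul}$ in Lemma 18 applies to this model too. Put $(t\in X)^\#=X\,0\,t$ and $(\neg\varphi)^\#=\varphi^\#\to(0=\mathsf{suc}\,0)$. The latter is nonempty exactly when $\varphi^\#$ is empty. Finally, with $i,n$ fresh, put

$$(\exists X\,\varphi)^\#=\big(\mu X.\Lambda i,n.\ (i=0)+(i=\mathsf{suc}\,0)\times\varphi^\#\big)\ (\mathsf{suc}\,0)\ 0 .$$

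For this recursive type, $\mathcal C(0,n)$ is nonempty for every $n$. Hence the subfamilies of $\mathcal C$ represent all subsets of $\mathbb N$. Since $\mathcal C=\bigcup_{\mathcal X\subseteq\mathcal C}F(\mathcal X)$, the section $\mathcal C(1,0)$ is nonempty exactly when some subset of $\mathbb N$ satisfies $\varphi$. ∎

The remaining inductions of Section 4 take place inside $\mathsf Z$. Each induction statement says that, for all environments, certain values of operators stand in an arithmetical relation. It can be written $\forall\vec\eta\,\forall\vec Y\,(\bigwedge_iF_i(\vec\eta,Y_i)\to\chi)$ with $\chi$ arithmetical. This is $\Pi^1_2$, so the induction is available.

**Proof of Lemma 11.** We prove (1) and then (2), each by induction on the number of type constructors in $T$, for all environments. Instantiating index variables does not change that number. It commutes with the substitution in (2), because $\Lambda\vec v.S$ is ground.

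If $T$ is a variable applied to a spine, both claims hold by definition. The connectives follow from the induction hypothesis for the components.

Suppose $T$ is an applied definition with bound variable $Y$, chosen distinct from $X$ and not free in $S$. By (1), extending $\eta$ with $\mathcal Y/Y$ does not change $[\![\Lambda\vec v.S]\!]\eta$. So, in either claim, the induction hypothesis shows that the bodies on the two sides have equal interpretations for every $\mathcal Y$. For $\mu$ and $\nu$, conclude by Lemma 6(5). For $\mathsf{Rec}$, use the uniqueness in Lemma 7. For $\mathsf{Wf}$, the induction hypothesis also gives equal interpretations of $L$, and hence the same $\prec$. Uniqueness again applies. ∎

**Proof of Lemma 12.** By Lemma 11(2), $\mathcal V$ is the interpretation of the instantiated body with $X$ sent to $[\![R]\!]\eta$, $[\![Q\,N]\!]\eta$ or $[\![W{\upharpoonright}\vec M]\!]\eta$, as appropriate. For tag $0$ there is no variable to substitute. Claims (1) and (2) are now Lemma 6(1) and 6(3). Claim (3) is the defining equation.

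For (4), the equation for products gives $[\![W{\upharpoonright}\vec M]\!]\eta=\mathcal G$. So $[\![A]\!]\eta$ equals $\mathtt{in}_{\mathsf w}\mathcal V$ if $\vec M\in D$, and is empty otherwise. It suffices to show $[\![\mathsf{Acc}_L]\!]\eta\subseteq D\times\Omega$.

We apply Lemma 6(2) to the operator $F$ of $\mathsf{Acc}_L$. Let $\mathcal X\subseteq D\times\Omega$ and $(\vec M,\mathtt{in}_\mu c)\in F(\mathcal X)$. Given $\vec N\prec\vec M$, choose $e\in[\![L(\vec N,\vec M)]\!]\eta$. By Lemma 11(1) and the equation for function types, $c\cdot\vec N\,e$ evaluates to an element of $\mathcal X(\vec N)$. So $\vec N\in D$. Since $D$ is progressive, $\vec M\in D$. ∎

### A.3 Termination

**Proof of Theorem 13.** For part 1 we use induction on the derivation, for all $\theta,\eta,\sigma$. Call $\sigma$ *valid* if it satisfies the hypothesis of the theorem. We omit $[\theta]$ on types when no other grounding is involved.

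**Case: variables, unit, annotations, pairs and sum injections.** These follow directly from the validity of $\sigma$, the induction hypotheses and Definition 8.

**Case: $\mathtt{split}$, $\mathtt{case}$ and $\mathtt{unpack}$.** The scrutinee evaluates into the interpretation of its type. Its value therefore has the required form, with components in the interpretations of their types. Binding them gives a valid environment, and the induction hypothesis for the body applies. For $\mathtt{unpack}$ the grounding becomes $\theta,N/u$. This does not affect $\Gamma$ or the result type, since $u$ is fresh.

**Case: $\lambda\vec u,x.\,t$.** Let $(\vec N,v)\in[\![\Lambda\vec u.S]\!]\eta$. Then $\sigma,v/x$ is valid under $\theta,\vec N/\vec u$. By the induction hypothesis, $t$ evaluates under these environments into $[\![T[\theta,\vec N/\vec u]]\!]\eta$. So the closure lies in $[\![\Lambda\vec u.S]\!]\eta\Rightarrow[\![\Lambda\vec u.T]\!]\eta$.

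**Case: application and $\mathtt{pack}$.** By Requirement 2, $\vec M[\theta]$ is a closed well-typed spine, and $T[\vec M/\vec u][\theta]=T[\theta,\vec M[\theta]/\vec u]$. The same holds for $S$. The claim follows from the induction hypotheses and the equations for function and $\Sigma$ types.

**Case: equality.** For $\mathtt{refl}$, the terms $M[\theta]$ and $N[\theta]$ are identical by Requirements 1 and 2.

For either elimination, the induction hypothesis shows that $s$ evaluates to $\mathtt{refl}$ and that $M[\theta]=N[\theta]$. For $\mathtt{eq\_abort}$ this contradicts Requirement 3. For $\mathtt{eq}$, matching returns $\theta'$ with $\Theta[\theta']=\theta$. Then $\Gamma[\Theta][\theta']=\Gamma[\theta]$ and $T[\Theta][\theta']=T[\theta]$. Apply the induction hypothesis for the body to $\theta',\eta,\sigma$.

**Case: $\mathtt{in}_l$ and $\mathtt{out}_l$.** Combine the induction hypothesis with the relevant part of Lemma 12. For $\mathtt{in}_{\mathsf w}(a,t)$, the hypothesis for $a$ shows $[\![\mathsf{Acc}_L\,\vec M]\!]\eta\ne\emptyset$. So equality holds in Lemma 12(4).

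**Case: $\mathtt{ind}$.** Let $c$ be the closure. Consider the set of numerals $N$ for which $c\cdot N\,\langle\rangle$ evaluates into $[\![T[\theta,N/u]]\!]\eta$. It contains $0$, by the hypothesis for $t_0$. Suppose it contains $N$, with result $v$. The hypothesis for $t_s$, under $\theta,N/u$ and $\sigma,v/f$, shows that it contains $\mathsf{suc}\,N$. So it contains every numeral.

**Case: $\mathtt{rec}\,f\,j.\,t$.** Let $c$ be the closure. Put

$$\mathcal S(\mathcal X)=[\![\Lambda\vec u.S]\!](\eta,\mathcal X/X),\qquad\mathcal T=[\![\Lambda\vec u.T]\!]\eta,\qquad\mathcal R=[\![R]\!]\eta .$$

By Lemma 11(1), extending $\eta$ with $\mathcal X/X$ changes neither $\mathcal T$, nor $\mathcal R$, nor the validity of $\sigma$. Define

$$P=\{(\vec N,v)\mid c\cdot\vec N\,v\Downarrow w\text{ for some }w\in\mathcal T(\vec N)\}.$$

We must show $\mathcal R\subseteq P$, and we use Lemma 6(2). Let $\mathcal X\subseteq\mathcal R\cap P$. Then $c\in\mathcal X\Rightarrow\mathcal T$ and $\iota\in\mathcal X\Rightarrow\mathcal R$. So $\sigma_c$ is valid for the premise under $\eta,\mathcal X/X$. The induction hypothesis gives $t[\theta;\sigma_c]\Downarrow c'$ with $c'\in\mathcal S(\mathcal X)\Rightarrow\mathcal T$.

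For $(\vec N,v)\in\mathcal S(\mathcal X)$ we thus have $c'\cdot\vec N\,v\Downarrow w\in\mathcal T(\vec N)$. Therefore $c\cdot\vec N\,(\mathtt{in}_\mu v)\Downarrow w$. This shows $\mathtt{in}_\mu\,\mathcal S(\mathcal X)\subseteq P$, as the lemma requires.

**Case: $\mathtt{corec}\,f\,j.\,t$.** Define $c,\mathcal S,\mathcal T,\mathcal R$ in the same way, and put

$$E=[\![\vec U]\!]\times\Omega,\qquad P=\{(\vec N,c\langle\vec N,v\rangle)\mid(\vec N,v)\in\mathcal T\}\subseteq E.$$

Applying $c$ just builds a suspension, so $c\in\mathcal T\Rightarrow\mathcal X$ whenever $P\subseteq\mathcal X$. It suffices to show $P\subseteq\mathcal R$, and we use Lemma 6(4).

Let $\mathcal R\cup P\subseteq\mathcal X\subseteq E$. Then $c\in\mathcal T\Rightarrow\mathcal X$ and $\iota\in\mathcal R\Rightarrow\mathcal X$. So $\sigma_c$ is valid under $\eta,\mathcal X/X$. The induction hypothesis gives $t[\theta;\sigma_c]\Downarrow c'$ with $c'\in\mathcal T\Rightarrow\mathcal S(\mathcal X)$. Hence, for $(\vec N,v)\in\mathcal T$, the observation $c\langle\vec N,v\rangle\cdot\mathtt{out}$ evaluates into $\mathcal S(\mathcal X)(\vec N)$. This shows $P\subseteq\mathtt{out}\,\mathcal S(\mathcal X)$, as the lemma requires.

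This proves part 1. For part 2, let $B_k(n)$ be the largest cost of a program of rank at most $k$ and size at most $n$, or $0$ if there is none. These programs form a finite list that is computable from $n$. By part 1, $\mathsf Z$ proves that each of them has an evaluation. So $\mathsf Z$ proves that the algorithm which evaluates them all and takes the largest cost halts. ∎

### A.4 Optimality

Every $\varphi^\rho$ is a product of negations. There are consequently terms of types $\neg\neg\varphi^\rho\to\varphi^\rho$, which we call *stability*, and $C\to\varphi^\rho$. We also use the usual terms of type $T\to\neg\neg T$, and the lifting of a term $S\to T$ to $\neg\neg S\to\neg\neg T$.

By stability, $(\varphi\to\psi)^\rho$ is interderivable with $\varphi^\rho\to\psi^\rho$. Likewise $(\forall x\,\varphi)^\rho$ is interderivable with $(x{:}\mathsf{nat});1\to\varphi^\rho$. Bound variables are always chosen fresh for $C$ and $\rho$. By induction on $\varphi$, the translation commutes with substitution of terms, and

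$$(\varphi[\lambda x.\psi/X])^\rho=\varphi^{\rho[X\mapsto\Lambda x.\psi^\rho]}.\tag{$*$}$$

**Proof of Lemma 16.** We use induction on $\varphi$, for all valuations and contexts. An arithmetical atom uses the identity, and $t\in X$ uses the given term. Negation exchanges $\rho$ and $\rho'$. Conjunction is treated componentwise. For $\exists$, unpack, apply the induction hypothesis, repack, and lift through $\neg\neg$.

For $t\in\mu Yy.\chi$, let $R$ and $R'$ be the recursive heads in the two translations. Assume a fresh $Y$ and $f:(y{:}\mathsf{nat});Y\,y\to R'\,y$. Lifting $f$ gives a term of type $(y{:}\mathsf{nat});\neg\neg Y y\to\neg\neg R'y$. Since $\chi$ is positive in $Y$, the induction hypothesis gives

$$m:\chi^{\rho[Y\mapsto\Lambda y.\neg\neg Yy]}\to\chi^{\rho'[Y\mapsto\Lambda y.\neg\neg R'y]}.$$

The codomain is $\mathrm{unf}(R'\,y)$. Hence $\mathtt{rec}\,f.\,\lambda y,z.\,\mathtt{in}_\mu(m\,z)$ has type $(y{:}\mathsf{nat});R\,y\to R'\,y$. Instantiate it at $t$ and lift through $\neg\neg$. ∎

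**Proof of Lemma 17.** We translate a natural deduction proof, reading absurdity as $C$. Free number variables that are not eigenvariables are first replaced by $0$. Free set variables are valued by $\Lambda x.\neg1$.

The rules for $\neg$ and $\wedge$ become the rules for functions and pairs. Introduction of $\exists$ uses $\mathtt{pack}$. Its elimination uses $\mathtt{unpack}$ and stability. Proof by contradiction is stability. It remains to inhabit the axioms. In doing so, stability lets us remove $\neg\neg$ from any hypothesis.

**Case: equality and successor.** Reflexivity uses $\mathtt{refl}$. For fresh $x,y$, unification of $x$ and $y$ identifies the types $T[x/z]$ and $T[y/z]$. So $\mathtt{eq}$, with the identity as its body, gives a term of type
$$(x,y{:}\mathsf{nat});(x=y)\to(T[x/z]\to T[y/z]).$$
Its instances give the substitution axioms. Injectivity of $\mathsf{suc}$ follows in the same way, with body $\mathtt{refl}$. An equation between $0$ and a successor yields any type, by $\mathtt{eq\_abort}$.

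**Case: induction on numbers.** This is the rule for $\mathtt{ind}$ at the type $\varphi^\rho$.

**Case: addition and multiplication.** The constructor $\mathtt{in}_\mu$ maps $\mathrm{unf}(\mathsf{Add}\,x\,y\,z)$ to $\mathsf{Add}\,x\,y\,z$. A converse map is defined by $\mathtt{rec}\,f$. It rebuilds its argument, replacing the component $q:X\,x\,y'\,w$ by $\mathtt{in}_\mu(f\,x\,y'\,w\,q)$.

When the second index is $0$ or a successor, one summand of the unfolding is refuted by $\mathtt{eq\_abort}$. By the equality terms above, the other is interderivable with the $(-)^\circ$ translation of the right-hand side of the axiom. Lifting through $\neg\neg$ gives the translated axiom. The argument for $\mathsf{Mul}$ is the same.

**Case: fixed points.** Let $R=\mu X.\Lambda x.\,\varphi^{\rho[X\mapsto\Lambda x.\neg\neg Xx]}$. By $(*)$, the translation of $\varphi[\mu Xx.\varphi/X]$ is $\mathrm{unf}(R\,x)$. The first scheme therefore follows from $\mathtt{in}_\mu$.

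For the second scheme, $(*)$ turns its premise into
$$h:(x{:}\mathsf{nat});\varphi^{\rho[X\mapsto\Lambda x.\psi^\rho]}\to\psi^\rho .$$
Assume a fresh $X$ and $f:(x{:}\mathsf{nat});X\,x\to\psi^\rho$. Stability extends $f$ to $\neg\neg X\,x$. Lemma 16, with identities for the other variables, then gives
$$m:\varphi^{\rho[X\mapsto\Lambda x.\neg\neg Xx]}\to\varphi^{\rho[X\mapsto\Lambda x.\psi^\rho]}.$$
So $\mathtt{rec}\,f.\,\lambda x,z.\,h\,x\,(m\,z)$ has type $(x{:}\mathsf{nat});R\,x\to\psi^\rho$. Stability extends this term to $\neg\neg R\,x$, as required.

The translation preserves the parity of variable occurrences, and $C$ has no free type variables. So every type used lies in the positive fragment. ∎

**Proof of Lemma 18.** If $a+b=c$, then $[\![\mathsf{Add}\,a\,b\,c]\!]\neq\emptyset$, by Lemma 6(1) and induction on $b$. The converse is Lemma 6(2) with $P=\{((a,b,c),v)\mid a+b=c\}$. The same argument then applies to $\mathsf{Mul}$.

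Proceed by induction on the formula, outside $\mathsf Z$. An equality type is nonempty exactly when the equation holds. A product is nonempty exactly when both factors are. A $\Sigma$ type is nonempty exactly when some instance is. Finally, $[\![T\to(0=\mathsf{suc}\,0)]\!]$ contains every closure if $[\![T]\!]$ is empty, and none otherwise. ∎

**Proof of Theorem 19.**

*Part 1.* Suppose $p$ defines $g$ and has rank $k$. By Theorem 13, $\mathsf Z$ proves that for every $n$ the term $p\,n\,\langle\rangle$ evaluates to some $\mathtt{pack}(m,\langle\rangle)$. Evaluation is $\Sigma^0_1$, so $g$ is provably total.

Conversely, let $g$ be provably total. Peano arithmetic proves every $\Sigma^0_1$ formula equivalent to a Diophantine one [10]. So the graph of $g$ has an existential definition $\gamma(x,y)$ with $\mathsf Z\vdash\forall x\,\exists y\,\gamma$. By Theorem 14, $\mu\mathsf{PA}$ proves this sentence.

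Take a fresh index variable $n$ and the answer type $C=\Sigma y{:}\mathsf{nat}.\,\gamma^\circ(n,y)$. Lemma 17, followed by instantiation at $n$, gives a term of type $\neg\neg\Sigma y.\,\gamma^\rho(n,y)$.

By induction on an existential formula $\gamma$, there is a term of type $\gamma^\rho\to\neg\neg\gamma^\circ$. For atoms it is the identity. The two inductive steps use the terms
$$\neg\neg S\times\neg\neg T\to\neg\neg(S\times T)\qquad\text{and}\qquad\neg\neg\Sigma x.\neg\neg T\to\neg\neg\Sigma x.T .$$
Supplying the continuation $\lambda z.\,\mathtt{pack}(y,z)$ gives a term $\gamma^\rho(n,y)\to C$, and hence a term of type $\neg\Sigma y.\,\gamma^\rho(n,y)$. Together with the term from Lemma 17, this yields $q:C$. Put

$$p=\lambda n,z.\ \mathtt{unpack}\ q\ \mathtt{as}\ (y,z')\ \mathtt{in}\ \mathtt{pack}(y,\langle\rangle).$$

For a numeral $n$, Theorem 13 shows that $q$ evaluates to some $\mathtt{pack}(m,v)$ with $v\in[\![\gamma^\circ(n,m)]\!]$. By Lemma 18, $m=g(n)$. So $p$ defines $g$.

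*Part 2.* The function $h(n)=\max\{g(m)\mid m\le(n+1)^2\}$ is provably total. Let $p$ define it in the positive fragment, and put

$$t_n=\mathtt{unpack}\ (p\,n\,\langle\rangle)\ \mathtt{as}\ (y,z)\ \mathtt{in}\ (\mathtt{ind}\ \langle\rangle\,(u,f.\,\langle\rangle))\ y\ \langle\rangle .$$

The derivations of the $t_n$ differ only in the numeral $n$. They have a common rank $k$ and size $O(n)$. The $\mathtt{ind}$ loop makes the cost of $t_n$ at least $h(n)$. For large $m$, take $n=\lfloor\sqrt m\rfloor$. Then $t_n$ has size at most $m$ and cost at least $h(n)\ge g(m)$.

*Part 3.* If $\mathsf Z\vdash\varphi$, then Theorem 14 and Lemma 17 give a program of type $\varphi^\bot$ in the positive fragment. Conversely, suppose a Tores⁺ program has this type. By Theorem 13 at the rank of that program, $\mathsf Z$ proves $[\![\varphi^\bot]\!]\ne\emptyset$. By Lemma 18, it proves $\varphi$. ∎

**Proof of Corollary 20.**

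*Part 1.* The functions representable in $\mu\mathsf{LJ}$ are the provably total functions of $\Pi^1_2\text{-}\mathsf{CA}_0$ [6]. Those representable in System F are the provably total functions of full second-order arithmetic [11]. The latter theory proves the $\Pi^0_2$ soundness of its finitely axiomatizable subtheory $\Pi^1_2\text{-}\mathsf{CA}_0$. It therefore proves the totality of a function that diagonalizes over the provably total functions of that subtheory. Now apply Theorem 19(1).

*Part 2.* Let $B(m)$ be the largest cost of a program of the positive fragment of size at most $m$. If $\mathsf Z$ proved that all such programs terminate, then $B+1$ would be provably total. Theorem 19(2) would give $B(m)\ge B(m)+1$ for large $m$.

*Part 3.* If $n$ codes a program of rank at most $k$ and of the function type in Definition 3, let $d(n)=g_n(n)+1$, where $g_n$ is the function that this program defines. Otherwise let $d(n)=0$. By Theorem 13, $d$ is provably total. By Theorem 19(1), it is definable in the positive fragment. It differs from every $g_n$. ∎
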